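# Resolution enhancement on every manifold: optimal compressed sensing from an arbitrary Laplace eigenbasis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multilevel random Fourier samples resolve finer detail than the same number of low-frequency samples. We show that this holds for every orthonormal basis of Laplace eigenfunctions on every smooth closed manifold of dimension $d\ge2$. For images made of $C^2$ objects with $C^2$ edges on an $H^1$ background, the best worst-case $L^2$ error from $m$ coefficients is always $m^{-1/(2d-2)}$, up to logarithms. One multilevel scheme and a convex program attain this rate, whereas the first $m$ coefficients cannot beat the exponent $1/(2d)$. Wavelet sparsity alone does not account for the gain. Up to logarithms, sparsity $s$ at scale $2^{-k}$ can always be recovered from a fraction $\min\{1,2^{-k}s^{2/(d+1)}\}$ of the coefficients at that scale, and this is sharp for a specially constructed eigenbasis of the sphere. For that basis in dimension three, no sampling pattern improves on linear reconstruction by more than logarithms over bounded functions of bounded variation.**

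## I. Introduction

Adcock, Hansen, Poon and Roman [1] explained the success of variable density sampling in MRI through asymptotic incoherence, asymptotic sparsity and multilevel random subsampling. They also observed that the gain grows with the resolution. With a fixed number of measurements, compressed sensing recovers details that consecutive low frequencies miss.

Their framework is formulated for general sampling systems. This raises two questions. Is resolution enhancement special to Fourier measurements? And are sparsity and incoherence its real cause?

We answer both questions for sampling in a Laplace eigenbasis of a smooth closed manifold. Fourier series and spherical harmonics are examples. Such bases are always asymptotically incoherent with wavelets. However, eigenfunctions can focus at points or along geodesics, and the general coherence bound then permits no subsampling of an image with an edge. Our results are the following.

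(i) *Resolution enhancement does not depend on the eigenbasis.* For the piecewise smooth images of Definition 1, some $\mathcal O(N^{1-1/d}\log^5N)$ of the first $N$ coefficients give the same order of worst-case error as all $N$. For every manifold and every eigenbasis, the power of $N$ is the smallest possible.

(ii) *The cost of wavelet sparsity is sublinear.* With the coherence bound $2^{-k}$ at scale $2^{-k}$, the usual sampling fraction for sparsity $s$ is $2^{-k}s$. We replace it by $2^{-k}s^{2/(d+1)}$, up to logarithms, and show that no better power holds for all eigenbases.

An edge meets about $2^{k(d-1)}$ wavelets at scale $2^{-k}$. In dimension three, the sharp law (ii) therefore asks for full sampling, while (i) uses a fraction of about $2^{-k}$ at the finest scale. So (i) needs a mechanism other than sparsity. We use the fact that the distance to an edge solves the eikonal equation. This expresses each coefficient of the image as a volume integral, in which the eigenfunction is controlled by its $L^2$ norm alone.

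Approximation rates for compressive Fourier sampling have been studied for piecewise smooth functions and cartoon images in [2]–[4], and for Besov spaces by Siegel [5]. These works use the uniform boundedness of the exponentials. Guarantees for general bases depend on local coherences [1], [6], [7], or additionally on the support or its distribution [8], [9]. Burq, Dyatlov, Ward and Zworski [10] applied eigenfunction estimates to the transposed problem, in which sparse eigenfunction expansions are recovered from point values.

## II. Background

### A. Spectral sampling

Let $M$ be a smooth, connected, compact Riemannian manifold without boundary, of dimension $d\ge2$. Normalize its volume measure to have mass one. Functions are complex-valued. Let $\{\psi_j\}_{j\ge1}$ be any orthonormal basis with
$$-\Delta\psi_j=\lambda_j^2\psi_j,\qquad 0=\lambda_1\le\lambda_2\le\cdots,$$
and write $\hat f_j=\langle f,\psi_j\rangle$. Constants in $\lesssim$ may depend on $M$ and on fixed parameters, but never on the eigenbasis.

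The sampling levels are
$$\Gamma_0=\{j:\lambda_j<1\},\qquad \Gamma_k=\{j:2^{k-1}\le\lambda_j<2^k\}.$$
Let $P_K$ be the projection onto levels $0,\dots,K$. By Weyl's law, its rank is $N\asymp2^{Kd}$.

We use the Bernoulli form of the multilevel schemes of [1]. Each $j\in\Gamma_k$, $k\le K$, is placed in $\Omega$ independently with probability $p_k$. Measurement errors are measured by
$$\|e\|_\Omega^2=\sum_{k\le K}p_k^{-1}\sum_{j\in\Omega\cap\Gamma_k}|e_j|^2 .$$

For a class $\mathcal K\subset L^2(M)$, the optimal error from $m$ samples is
$$e_m(\mathcal K)=\inf_{|\Omega|\le m}\ \inf_{\mathcal D}\ \sup_{f\in\mathcal K}\big\|f-\mathcal D\big((\hat f_j)_{j\in\Omega}\big)\big\|_2 ,$$
where $\Omega$ is any index set and $\mathcal D$ is any decoder. If $\pm f\in\mathcal K$ and $\hat f$ vanishes on $\Omega$, then every decoder for $\Omega$ has worst-case error at least $\|f\|_2$.

### B. Wavelets and the coherence barrier

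Fix a smooth nonincreasing $\beta_0$ that equals $1$ on $[0,1]$ and $0$ on $[3/2,\infty)$. For $k\ge1$ put $\beta_k(t)=\beta_0(2^{-k}t)-\beta_0(2^{1-k}t)$, so that $\beta_k=1$ on $[\frac34 2^k,2^k]$. Set
$$f_k=\beta_k(\sqrt{-\Delta})f,\qquad I_k=\{j:\beta_k(\lambda_j)\ne0\},\qquad W_k=\operatorname{span}\{\psi_j:j\in I_k\}.$$
The numbers $2^{-kd/2}f_k(x)$ are the continuous wavelet coefficients of $f$ at scale $2^{-k}$. One wavelet occupies a volume of about $2^{-kd}$. The analogue of the best $s$-term error in $l^1$ is therefore
$$\sigma_{k,s}(g)=2^{kd/2}\inf_{|E|\le s2^{-kd}}\|g\|_{L^1(M\setminus E)},\qquad g\in W_k.$$
The standard kernel bounds for these multipliers [11] give
$$\begin{aligned}
\|f_k\|_\infty&\lesssim\|f\|_\infty,&\|f_k\|_1&\lesssim2^{-k}\big(\|f\|_1+\mathrm{TV}(f)\big),\\
\|f_k\|_2&\lesssim2^{kd/2}\|f_k\|_1,&\|\nabla f_k\|_1&\lesssim2^k\|f_k\|_1 .
\end{aligned}\tag{1}$$

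The estimates of Hörmander and Sogge [12], [13] state that
$$\|\psi_j\|_\infty\lesssim(1+\lambda_j)^{\frac{d-1}2},\qquad \|\psi_j\|_q\lesssim(1+\lambda_j)^{1/q},\quad q=\frac{2(d+1)}{d-1}.\tag{2}$$
By the first estimate, the coherence at scale $2^{-k}$ is
$$\mu_k=2^{-kd}\max_{j}\beta_k(\lambda_j)^2\|\psi_j\|_\infty^2\lesssim2^{-k}.$$
Every eigenbasis is thus asymptotically incoherent with wavelets. The prescription of [1] is to sample a fraction of order at least $\mu_ks_k$, where $s_k$ is the sparsity at that scale. With the bound above and $s_k=2^{k(d-1)}$, this means sampling everything.

## III. New concepts

### A. The image model

**Definition 1.** *Let $0<r\le1$. An open set $D\subset M$ is $r$-admissible if it has $C^2$ boundary and its signed distance function $\rho$, positive in $D$, is $C^2$ on $\{|\rho|<r\}$ with $|\Delta\rho|\le1/r$ there. The class $\mathcal C_r$ consists of all finite sums*
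$$f=u+\sum_\ell g_\ell\mathbf 1_{D_\ell},\qquad \|u\|_{H^1}+\sum_\ell\|g_\ell\|_{C^2}\le1,$$
*in which the sets $D_\ell$ are $r$-admissible.*

Every domain with $C^2$ boundary is admissible for some $r$. The objects may overlap, and their number, shapes and positions are unknown to the decoder.

### B. The edge seminorm

**Definition 2.** *Fix $K$. For a measurable family $F=(F_x)_{x\in M}$ of complex measures on $[-1,1]$, put $\|F\|^2=\int_M\|F_x\|^2dx$, where $\|F_x\|$ is the total variation. The edge seminorm $\|f\|_{\mathcal E}$ is the infimum of $\|F\|$ over all families such that*
$$\lambda_j\hat f_j=\int_M\int_{-1}^1e^{\mathrm i\lambda_jt}\,\overline{\psi_j(x)}\,F_x(dt)\,dx\qquad\text{whenever }\lambda_j<2^K.\tag{3}$$

The variable $t$ is a travel time. The seminorm promotes sparsity in $t$ and imposes only an $L^2$ bound in space. For an image, the main travel time at $x$ will be the distance from $x$ to the edge.

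### C. Mean coherence

Coherence measures the largest value of a sampling function. We instead average its square against a distribution that depends on the signal.

**Definition 3.** *Let $I$ be a finite index set. A vector $z\in\mathbb C^I$ has mean coherence at most $\kappa$ if there is a random point $(c,x,t)$ in $\{c\in\mathbb C:|c|\le1\}\times M\times[-1,1]$ such that*
$$z_j=\mathbb E\big[c\,e^{\mathrm i\lambda_jt}\,\overline{\psi_j(x)}\big],\qquad \mathbb E|c\,\psi_j(x)|^2\le\kappa^2\qquad(j\in I).$$

## IV. Main results

Our first theorem holds for every manifold and eigenbasis of Section II.

**Theorem 4.** *Let $K\ge2$, and draw $\Omega$ with*
$$p_k=\min\{1,\,K^4\,2^{K(d-1)-kd}\},\qquad 0\le k\le K.\tag{4}$$
*With probability at least $1-e^{-K^3}$, we have $|\Omega|\lesssim K^52^{K(d-1)}$ and the following holds. For every $f\in L^2(M)$ and all data $y$ with $\|y-\hat f\|_\Omega\le\eta$, every solution $\tilde f$ of the convex program*
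$$\min_{g\in\operatorname{ran}P_K}\|g\|_{\mathcal E}\quad\text{subject to}\quad\|\hat g-y\|_\Omega\le\eta\tag{5}$$
*satisfies*
$$\|f-\tilde f\|_2\lesssim\|f-P_Kf\|_2+2^{-K/2}\|f\|_{\mathcal E}+\eta.\tag{6}$$
*In particular, $\|f-\tilde f\|_2\lesssim2^{-K/2}+\eta$ for all $f\in\mathcal C_r$.*

The matching lower bound also holds for every eigenbasis.

**Theorem 5.** *If $r$ is sufficiently small, depending on $M$, then for all $m\ge2$,*
$$m^{-\frac1{2d-2}}\lesssim e_m(\mathcal C_r)\lesssim\Big(\frac{\log^5m}{m}\Big)^{\frac1{2d-2}}.$$
*Moreover, for every $\gamma>1/(2d)$, any decoder that uses only the first $m$ coefficients has worst-case error $\gtrsim m^{-\gamma}$ on $\mathcal C_r$.*

We next determine what sparsity alone can achieve. The samples of $f_k$ are $\beta_k(\lambda_j)\hat f_j$, so the scales can be treated separately, as in [5].

**Theorem 6.** *There is a constant $C$, independent of the eigenbasis, with the following property. Let $k\ge0$, $s>0$ and $0<\epsilon<1$. Suppose that $\Omega$ contains each $j\in I_k$ independently with probability at least*
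$$p=\min\Big\{1,\ C\,2^{-k}s^{\frac2{d+1}}\big((k+1)^3+\log\epsilon^{-1}\big)\Big\}.\tag{7}$$
*Then the following holds with probability at least $1-\epsilon$. Whenever $g\in W_k$ and*
$$\sum_{j\in\Omega\cap I_k}|\hat g_j-y_j|^2\le p\eta^2,$$
*every $\tilde g\in W_k$ of least $L^1$ norm under the same constraint satisfies*
$$\|g-\tilde g\|_2\lesssim\sigma_{k,s}(g)/\sqrt s+\eta .$$

**Theorem 7.** *For each $d\ge2$, there are an orthonormal eigenbasis of the round sphere $S^d$ and a constant $C$ with the following property. Fix $C_0>0$, let $k$ be sufficiently large, and let $s\ge k^C$. Suppose that an algorithm, possibly adaptive and randomized, reads at most $m$ exact coefficients. Suppose also that, for each $g\in W_k$, it achieves*
$$\|g-\tilde g\|_2\le C_0\,\sigma_{k,s}(g)/\sqrt s$$
*with probability at least $2/3$. Then*
$$m\ge k^{-C}\,2^{kd}\min\big\{1,\,2^{-k}s^{\frac2{d+1}}\big\}.$$

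### A. Discussion

(i) Since $N\asymp2^{Kd}$, Theorem 4 samples a fraction $\mathcal O(N^{-1/d}\log^5N)$ of the coefficients and gives error $\mathcal O(N^{-1/(2d)})$ from noiseless data. One draw of $\Omega$ serves all images.

(ii) The densities (4) depend only on the dimension and the resolution. They require no knowledge of where the eigenfunctions concentrate.

(iii) The lower bound in Theorem 5 uses the $H^1$ background and the freedom to superpose objects. It does not exclude faster rates for narrower image models. Theorem 7 concerns a constructed basis, which is not the standard basis of spherical harmonics.

(iv) The program (5) is convex, but it is not wavelet $l^1$ minimization. We make no claim about its running time, and we have not optimized the logarithms.

## V. Resolution dependence

Theorems 6 and 7 determine the rates that hold for all eigenbases on two classical sparsity classes. For $\alpha>d/2$, let
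$$\mathcal B^\alpha=\{f:\|f_k\|_1\le2^{-k\alpha}\ \text{for all }k\},\qquad \mathcal V=\{f:\|f\|_\infty\le1,\ \mathrm{TV}(f)\le1\}.$$
The first is a ball in the Besov space $B^\alpha_{1,\infty}$.

**Corollary 8.** *Let $(\mathcal K,\gamma)$ be one of the following pairs:*

- *$\mathcal K=\mathcal B^\alpha$ and $\gamma=\min\big\{\frac\alpha d-\frac{d-1}{4d},\ \frac{\alpha-d/2}{d-1}\big\}$;*
- *$\mathcal K=\mathcal V$ and $\gamma=3/10$, with $d=2$;*
- *$\mathcal K=\mathcal V$ and $\gamma=1/6$, with $d=3$.*

*Then, for $m\ge2$, every eigenbasis satisfies $e_m(\mathcal K)\lesssim m^{-\gamma}\log^Cm$. The basis of Theorem 7 satisfies $e_m(\mathcal K)\gtrsim m^{-\gamma}\log^{-C}m$.*

On $\mathcal B^\alpha$, truncation has exponent $\alpha/d-1/2$, and optimal Fourier sampling has exponent $\alpha/d$ [5]. The exponent in Corollary 8 lies strictly between them. For images, the exponents are as follows.

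| Class | $d$ | Truncated series | Multilevel sampling | Optimal for |
|---|---|---|---|---|
| $\mathcal C_r$, $r$ small | 2 | $1/4$ | $1/2$ | every eigenbasis |
| $\mathcal C_r$, $r$ small | 3 | $1/6$ | $1/4$ | every eigenbasis |
| $\mathcal V$ | 2 | $1/4$ | $3/10$ | the basis of Theorem 7 |
| $\mathcal V$ | 3 | $1/6$ | $1/6$ | the basis of Theorem 7 |

In the last row, the system is asymptotically incoherent, and (1) makes the signals asymptotically compressible, both at polynomial rates. Even so, subsampling gives no polynomial gain. The second row shows that the gain returns for the same system when the singularities are edges.

## VI. Proofs

### A. A sampling lemma

We use Maurey's empirical method and a decomposition into level sets, as in work on subsampled Fourier matrices [14], [15]. Taking a majority among several empirical means, the median-of-means device, lets second moments replace uniform bounds.

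**Lemma 9.** *Let $I\subset\{j:\lambda_j\le2^{k+1}\}$, $\kappa\ge1$ and $0<\epsilon<1$. Suppose that $\Omega$ contains each $j\in I$ independently with probability at least $p$. With probability at least $1-\epsilon$, every $z\in\mathbb C^I$ of mean coherence at most $\kappa$ satisfies*
$$p\sum_{j\in I}|z_j|^2\lesssim\sum_{j\in\Omega\cap I}|z_j|^2+\kappa^2\big((k+1)^3+\log\epsilon^{-1}\big).$$

*Proof.* Put $\theta_0=2^{-(k+1)d}$. Elliptic regularity and Sobolev embedding give $\|\psi_j\|_{C^1}\le2^{C(k+1)}$ for $j\in I$. Hence the parameter space of Definition 3 has a net of at most $2^{C(k+1)}$ points such that rounding to the net changes each $c\,e^{\mathrm i\lambda_jt}\overline{\psi_j(x)}$ by at most $\theta_0/8$.

Fix a dyadic number $\theta\in[\theta_0,1]$ and a vector $z$ of mean coherence at most $\kappa$. Average $n=\lceil640\theta^{-2}\rceil$ independent copies of the random vector representing $z$. By Chebyshev's inequality, a given coordinate has error at most $\theta\kappa/8$ with probability at least $9/10$.

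Take $J\asymp k+1$ independent averages of this kind. Since $|I|\lesssim2^{kd}$, Hoeffding's inequality and a union bound give a realization in which, for every $j$, more than half of the averages have this accuracy. After all $nJ$ points are rounded to the net, these errors are at most $\theta\kappa/4$.

Let $T$ be the set of $j$ for which more than half of the rounded averages have modulus at least $3\theta\kappa/4$. Then
$$\{j:|z_j|\ge\theta\kappa\}\subset T\subset\{j:|z_j|\ge\theta\kappa/2\}.$$
The set $T$ is determined by $nJ$ net points. It therefore belongs to a family, independent of $z$, of at most $\exp(C(k+1)^2\theta^{-2})$ sets.

For a fixed $T$ we have $\mathbb Ee^{-|\Omega\cap T|}\le e^{-p|T|/2}$, so
$$\mathbb P\big(|\Omega\cap T|\le p|T|/2-u\big)\le e^{-u}.$$
Take a union bound over $T$ and the $\mathcal O(k+1)$ values of $\theta$. With probability at least $1-\epsilon$, for all $z$ and $\theta$,
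$$p\,\#\{j\in I:|z_j|\ge\theta\kappa\}\le2\,\#\{j\in\Omega\cap I:|z_j|\ge\theta\kappa/2\}+C(k+1)^2\theta^{-2}+2\log\epsilon^{-1}.$$
Multiply by $\theta^2\kappa^2$ and sum over $\theta$. This proves the lemma, because $|z_j|\le\kappa$ and the coordinates below $\theta_0\kappa$ contribute at most $|I|\theta_0^2\kappa^2\lesssim\kappa^2$. ∎

### B. Proof of Theorem 4

*Step 1: images have bounded edge seminorm.* For $u\in H^1$, take $F_x=(\sqrt{-\Delta}\,u)(x)\,\delta_0$. This gives $\|u\|_{\mathcal E}\le\|u\|_{H^1}$.

Now let $D$ be $r$-admissible and $\|g\|_{C^2}\le1$. Fix $\chi\in C_c^\infty(-r,r)$ equal to $1$ near $0$, and put
$$a=g\,\chi(\rho),\qquad w=2\nabla a\cdot\nabla\rho+a\,\Delta\rho .$$
The functions $w$ and $\Delta a$ are uniformly bounded. The remainder $(g-a)\mathbf 1_D$ is bounded in $H^1$, so it suffices to treat $a\mathbf 1_D$.

For $\lambda>0$, consider $G=a(1-\cos\lambda\rho)$, a test function of the kind used in geometric optics [16]. Since $|\nabla\rho|=1$ on the support of $a$,
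$$(\Delta+\lambda^2)G=\lambda^2a+\lambda w\sin\lambda\rho+(1-\cos\lambda\rho)\,\Delta a .$$
Both $G$ and $\nabla G$ vanish on $\partial D$. For $\lambda=\lambda_j$, Green's formula therefore gives $\int_D\overline{\psi_j}\,(\Delta+\lambda_j^2)G=0$. Dividing by $\lambda_j$, we obtain
$$\lambda_j\int_Da\,\overline{\psi_j}=-\int_D\Big(w\sin(\lambda_j\rho)+\Delta a\int_0^{\rho}\sin(\lambda_jt)\,dt\Big)\overline{\psi_j}.\tag{8}$$
This identity also holds for $\lambda_j=0$.

Write the sines as combinations of exponentials. Then (8) has the form (3), with a family $F$ that does not depend on $j$ and satisfies $\|F_x\|\le|w(x)|+|\Delta a(x)|$. By the triangle inequality, $\|f\|_{\mathcal E}\lesssim1$ on $\mathcal C_r$, uniformly in $K$.

*Step 2: the truncation error.* We first show that
$$|\{0<\rho<t\}|\le5t/r\qquad(t>0).$$
This is trivial for $t\ge r/4$. Otherwise, let $\omega$ be the piecewise linear function supported in $[0,r/2]$ with peak $\omega(t)=t$. The integral of $\operatorname{div}(\omega(\rho)\nabla\rho)=\omega'(\rho)+\omega(\rho)\Delta\rho$ vanishes, which gives the claim.

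Take $t=2^{-K}$ and $v=g\mathbf 1_D\min\{1,\rho/t\}$. Then $\|g\mathbf 1_D-v\|_2\lesssim t^{1/2}$ and $\|\nabla v\|_2\lesssim t^{-1/2}$. Also, $\|v-P_Kv\|_2\le t\|\nabla v\|_2$, and the same inequality applies to the background $u$. Consequently $\|f-P_Kf\|_2\lesssim2^{-K/2}$ on $\mathcal C_r$.

*Step 3: the edge seminorm controls mean coherence.* Let $h$ satisfy (3) with $\|F\|\le1$, and put $b(x)=1+\|F_x\|$. The measure
$$\tfrac12\,b(x)\,|F_x|(dt)\,dx$$
has mass at most one. Draw $(x,t)$ from this measure, and let $c$ be the phase of $F$ at $(x,t)$ divided by $b(x)$. With the remaining probability, set $c=0$. Then
$$\mathbb E\big[c\,e^{\mathrm i\lambda_jt}\overline{\psi_j(x)}\big]=\tfrac12\lambda_j\hat h_j,\qquad
\mathbb E|c\,\psi_j(x)|^2=\frac12\int_M\frac{\|F_x\|}{b(x)}|\psi_j|^2\le1 .$$
Thus $(\lambda_j\hat h_j/2)_j$ has mean coherence at most one, whatever the eigenbasis.

*Step 4: recovery.* Apply Lemma 9 with $\kappa=1$ and $\epsilon=e^{-2K^3}$ to each level with $p_k<1$. These levels have $k\ge1$, so $\lambda_j\asymp2^k$ on them. By homogeneity, for all $h$,
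$$\sum_{j\in\Gamma_k}|\hat h_j|^2\lesssim\frac1{p_k}\sum_{j\in\Omega\cap\Gamma_k}|\hat h_j|^2+\frac{K^3}{p_k4^k}\|h\|_{\mathcal E}^2 .$$
By (4), the last coefficient equals $K^{-1}2^{k(d-2)-K(d-1)}$, which is at most $K^{-1}2^{-K}$. On fully sampled levels the second term is not needed. Summing over the levels gives
$$\|P_Kh\|_2^2\lesssim\|\hat h\|_\Omega^2+2^{-K}\|h\|_{\mathcal E}^2.\tag{9}$$

The function $P_Kf$ is feasible in (5). Minimizers exist because $|\lambda_j\hat g_j|\le\|g\|_{\mathcal E}$ and level $0$ is fully sampled. The difference $h=\tilde f-P_Kf$ satisfies $\|\hat h\|_\Omega\le2\eta$ and $\|h\|_{\mathcal E}\le2\|f\|_{\mathcal E}$. Hence (9) gives (6), and Steps 1 and 2 give the bound on $\mathcal C_r$.

Finally, $\mathbb E|\Omega|\lesssim K^52^{K(d-1)}$. By Chernoff's inequality, $|\Omega|$ obeys the same bound, with a larger constant, outside an event of probability $e^{-K^5}$. The total failure probability is at most $Ke^{-2K^3}+e^{-K^5}\le e^{-K^3}$. ∎

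### C. Proof of Theorem 5

The upper bound follows from Theorem 4. For the lower bounds, it suffices to consider large $m$.

Fix $t_0>0$ with $3t_0$ below the injectivity radius. If $r$ is small, all geodesic balls $B(x,t)$ with $t_0\le t\le2t_0$ are $r$-admissible. Put $A_tg(x)=\int_{B(x,t)}g$.

The operator $\partial_t^JA_t$ is a Fourier integral operator of order $J-(d+1)/2$, associated with the graphs of the geodesic flow at times $\pm t$. The $L^2$ theorem for such operators [13, Ch. 6] gives, for each $J\ge0$ and uniformly in this range of $t$,
$$\|\partial_t^JA_t\psi_j\|_2\lesssim\nu_j^{\,J-(d+1)/2},\qquad \nu_j=1+\lambda_j.\tag{10}$$

Fix $J\ge d+1$. For small $\varepsilon>0$, define
$$h_x=\sum_{i=0}^J(-1)^{J-i}\binom Ji\mathbf 1_{B(x,t_0+i\varepsilon)}.$$
This function equals $1$ on the outermost shell, so $\|h_x\|_2\gtrsim\varepsilon^{1/2}$. Applying (10) with orders $0$ and $J$ gives
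$$\int_M|\langle h_x,\psi_j\rangle|^2dx\lesssim\min\{1,\varepsilon\nu_j\}^{2J}\nu_j^{-d-1}.$$
Let $u_x$ be the projection of $h_x$ onto the sampled eigenfunctions. Then
$$\int_M\big(\|u_x\|_{H^1}^2+\varepsilon^{-2}\|u_x\|_2^2\big)dx\lesssim\sum_{j\in\Omega}(\nu_j^2+\varepsilon^{-2})\min\{1,\varepsilon\nu_j\}^{2J}\nu_j^{-d-1}.\tag{11}$$

Suppose that the right side is $\mathcal O(1)$. Then, for some $x$ and a small constant $c$, the function $f=c(h_x-u_x)$ belongs to $\mathcal C_r$. Its samples vanish, and $\|f\|_2\gtrsim\varepsilon^{1/2}$ because $\|u_x\|_2\lesssim\varepsilon$.

Every summand in (11) is $\mathcal O(\varepsilon^{d-1})$. For arbitrary $\Omega$ with $|\Omega|\le m$, we may therefore take $\varepsilon=m^{-1/(d-1)}$. This proves the lower bound on $e_m$.

If $\Omega=\{1,\dots,m\}$, then $\nu_j\le\Lambda\asymp m^{1/d}$ on $\Omega$. For $\varepsilon\le1/\Lambda$, the sum in (11) is $\mathcal O(\Lambda(\varepsilon\Lambda)^{2J-2})$. We may take $\varepsilon=\Lambda^{-1-1/(2J-2)}$. Choosing $J$ large proves the last assertion. ∎

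### D. Proof of Theorem 6

The case $p=1$ is immediate, so assume $p<1$. Let $q$ be as in (2), and let $q'$ be its conjugate exponent.

Take $h\in W_k$ with $\|h\|_{q'}=1$. Draw $x$ from the measure $\frac14(1+|h|)^{q'}dx$, whose mass is at most one. Set $t=0$ and $c=h(x)(1+|h(x)|)^{-q'}$, and take $c=0$ with the remaining probability. Then $\mathbb E[c\,\overline{\psi_j(x)}]=\hat h_j/4$. By Hölder's inequality and (2),
$$\mathbb E|c\,\psi_j(x)|^2\le\int_M|h|^{2-q'}|\psi_j|^2\le\|\psi_j\|_q^2\lesssim2^{2k/q}.$$
Write $L=(k+1)^3+\log\epsilon^{-1}$. By Lemma 9, with probability at least $1-\epsilon$, all $h\in W_k$ satisfy
$$\|h\|_2^2\lesssim\frac1p\sum_{j\in\Omega}|\hat h_j|^2+\frac{2^{2k/q}L}p\|h\|_{q'}^2.\tag{12}$$
Inequalities of this type for uniformly convex norms go back to Guédon, Mendelson, Pajor and Tomczak-Jaegermann [17].

Put $\delta=s2^{-kd}$ and $\vartheta=2/(d+1)$. Interpolation gives
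$$\|h\|_{q'}^2\le\|h\|_1^{2\vartheta}\|h\|_2^{2-2\vartheta}\le\delta^\vartheta\big(\delta^{-1}\|h\|_1^2+\|h\|_2^2\big).$$
Now $2^{2k/q}\delta^\vartheta=2^{-k}s^{2/(d+1)}$. If $C$ in (7) is large enough, (12) implies
$$\|h\|_2\le\frac{\|h\|_1}{8\sqrt\delta}+C'\Big(\frac1p\sum_{j\in\Omega}|\hat h_j|^2\Big)^{1/2}.\tag{13}$$

Take $h=\tilde g-g$, for which the last term is at most $2C'\eta$. If $|E|\le\delta$, the inequality $\|\tilde g\|_1\le\|g\|_1$ gives
$$\|h\|_1\le2\|h\|_{L^1(E)}+2\|g\|_{L^1(M\setminus E)}\le2\sqrt\delta\,\|h\|_2+2\|g\|_{L^1(M\setminus E)}.$$
Insert this in (13), absorb the term $\|h\|_2/4$, and take the infimum over $E$. ∎

### E. An extremal eigenbasis

**Proposition 10.** *There are an orthonormal eigenbasis of $S^d$ and a constant $C_1$ with the following property. For all large $k$ and all $1\le s\le2^{k(d+1)/2}$, there are at least*
$$k^{-C_1}2^{k(d-1)}s^{2/(d+1)}$$
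*functions $h$ whose coefficient sequences have pairwise disjoint supports. Their frequencies lie in $[\frac342^k,2^k]$, and*
$$\|h\|_2=1,\qquad\|h\|_1\le k^{C_1}(s2^{-kd})^{1/2},\qquad\|h\|_\infty\le k^{C_1}(s2^{-kd})^{-1/2}.$$

Han [18] orthogonalized well-separated Gaussian beams to obtain many concentrated spherical harmonics. We need beams of adjustable focus, which we obtain from complex source points, an idea of Deschamps [19]. We then superpose beams of different degrees.

*Proof.* *Step 1: zonal functions with complex poles.* Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, with dimension $D_l\asymp l^{d-1}$. Let $Z_l$ be the zonal polynomial normalized by $Z_l(1)=1$. Laplace's formula [20] reads
$$Z_l(w)=\int_{-1}^1\big(w+t\sqrt{w^2-1}\big)^l\,d\nu(t),\tag{14}$$
where $\nu$ is the probability measure proportional to $(1-t^2)^{(d-3)/2}dt$.

Suppose that $\zeta,\zeta'\in\mathbb C^{d+1}$ satisfy $\zeta\cdot\zeta=\zeta'\cdot\zeta'=1$, where the product is bilinear. Analytic continuation of the addition theorem shows that $x\mapsto Z_l(x\cdot\zeta)$ lies in $\mathcal H_l$, and that
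$$\int_{S^d}Z_l(x\cdot\zeta)\overline{Z_l(x\cdot\zeta')}\,dx=Z_l(\zeta\cdot\overline{\zeta'})/D_l.\tag{15}$$

Write $w=\cosh(b+\mathrm ia)$ with $b\ge0$. Then $2\cosh b=|w-1|+|w+1|$, and
$$\begin{aligned}
w+t\sqrt{w^2-1}&=\tfrac{1+t}2e^{b+\mathrm ia}+\tfrac{1-t}2e^{-b-\mathrm ia}\\
&=\cos a\,(\cosh b+t\sinh b)+\mathrm i\sin a\,(\sinh b+t\cosh b).
\end{aligned}\tag{16}$$
The modulus of (16) is at most
$$\cosh b+t\sinh b=e^b\big(1-\tfrac12(1-t)(1-e^{-2b})\big).$$
Integrating against $\nu$ gives
$$|Z_l(w)|\le Z_l(\cosh b)\asymp e^{lb}(1+lb)^{-(d-1)/2}\qquad(0\le b\le1).\tag{17}$$

*Step 2: almost orthogonal beams.* Put $\lambda=2^k$ and $L=k^2$. Call a quantity *negligible* if it is $\mathcal O(\lambda^Ce^{-cL})$ for constants $C,c>0$. Fix a dyadic number $\tau\in[k^4/\lambda,1/16]$ and a unit vector $e_0$.

Choose a maximal $\sqrt{L\tau/\lambda}$-separated set of unit vectors $u\perp e_0$. For each $u$, choose a maximal $\sqrt{L/(\lambda\tau)}$-separated set of unit vectors $v\perp u$ with $v\cdot e_0\ge1/2$. This gives $\asymp(\lambda/L)^{d-1}$ points
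$$\zeta=u\cosh\tau+\mathrm iv\sinh\tau .$$

For real vectors $X,Y$, the identity
$$|(X+\mathrm iY)\cdot(X+\mathrm iY)|^2=(|X|^2+|Y|^2)^2-4|X\wedge Y|^2$$
implies
$$|(X+\mathrm iY)\cdot(X+\mathrm iY)|\le|X|^2+|Y|^2-\frac{2|X\wedge Y|^2}{|X|^2+|Y|^2}.\tag{18}$$
Let $\zeta\ne\zeta'$ and $w=\zeta\cdot\overline{\zeta'}$. Apply (18) to the two vectors
$$\zeta\mp\overline{\zeta'}=(u\mp u')\cosh\tau+\mathrm i(v\pm v')\sinh\tau .$$
The left sides add up to $2|w-1|+2|w+1|=4\cosh b$. The terms $|X|^2+|Y|^2$ add up to $4\cosh2\tau$.

If $u\ne u'$, then $|(u-u')\wedge(v+v')|\ge|u-u'|$, since $u-u'\perp e_0$. For the upper signs, the subtracted term in (18) is therefore $\gtrsim\min\{|u-u'|^2,\tau^2\}$. If $u=u'$, the subtracted term for the lower signs is $\gtrsim\tau^2|v-v'|^2$. In both cases,
$$\cosh2\tau-\cosh b\gtrsim L\tau/\lambda,\qquad\text{and hence}\qquad2\tau-b\gtrsim L/\lambda .$$

For $\frac34\lambda\le l\le\frac78\lambda$, let $B_{l,\zeta}$ be $Z_l(x\cdot\zeta)$ normalized in $L^2$. Since $\zeta\cdot\overline\zeta=\cosh2\tau$, equations (15) and (17) show that distinct $B_{l,\zeta}$ have negligible inner products. Applying the inverse square root of their Gram matrix gives orthonormal functions $\psi_{l,\zeta}\in\mathcal H_l$.

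The differences $\psi_{l,\zeta}-B_{l,\zeta}$ are negligible in $L^2$. They are also negligible in $L^\infty$, because $\|g\|_\infty\le\sqrt{D_l}\,\|g\|_2$ on $\mathcal H_l$.

*Step 3: localized packets.* Fix $\zeta$. For $x\in S^d$, write $x_1=x\cdot u$, $x_2=x\cdot v$ and $w=x\cdot\zeta=\cosh(b+\mathrm ia)$. Comparing real and imaginary parts gives
$$x_2=\sin a\,\frac{\sinh b}{\sinh\tau},\qquad
1-x_1^2-x_2^2=(\sinh^2\tau-\sinh^2b)\Big(\frac{\cos^2a}{\cosh^2\tau}+\frac{\sin^2a}{\sinh^2\tau}\Big).\tag{19}$$
In particular, $b\le\tau$. Equations (15) and (17) now give
$$\|B_{l,\zeta}\|_\infty^2\le\frac{D_lZ_l(\cosh\tau)^2}{Z_l(\cosh2\tau)}\lesssim(\lambda/\tau)^{(d-1)/2}.\tag{20}$$

Let $n=1/\tau$, and take a window of $Ln$ consecutive degrees in $[\frac34\lambda,\frac78\lambda]$, starting at $l_0$. Define
$$Q(z)=z^{l_0}\Big(\frac{1+z+\dots+z^{n-1}}n\Big)^L=\sum_lq_lz^l,\qquad g(x)=\sum_lq_le^{-l\tau}Z_l(x\cdot\zeta).$$
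Some $q_l$ is at least $1/\lambda$. By orthogonality of different degrees, (15) and (17), we have $\|g\|_2\ge\lambda^{-C}$.

By (14),
$$g(x)=\int Q(z_t)\,d\nu(t),\qquad z_t=e^{-\tau}\big(w+t\sqrt{w^2-1}\big),\qquad |z_t|\le e^{b-\tau}\le1.$$
On the unit disc, $|Q(z)|\le|z|^{l_0}\min\{1,2\tau/|1-z|\}^L$. Thus $g(x)$ is negligible unless some $t$ satisfies
$$|z_t|\ge e^{-L/\lambda}\qquad\text{and}\qquad|1-z_t|\le4\tau .$$

The first condition gives $\tau-b\le L/\lambda$. It also forces $t\ge1/2$, since otherwise
$$|z_t|\le e^{-\tau}\big(\cosh\tau+\tfrac12\sinh\tau\big)\le e^{-c\tau}<e^{-L/\lambda}.$$
The second condition and the imaginary part of (16) then give $|\sin a|\le10\tau$. By (19), $g$ is negligible outside the set where
$$|x_2|\le10\tau,\qquad1-x_1^2-x_2^2\le CL\tau/\lambda .$$
This set has measure $\lesssim\tau(L\tau/\lambda)^{(d-1)/2}=k^{d-1}\delta$, where
$$\delta=(\lambda\tau)^{(d+1)/2}\lambda^{-d}.$$

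In the expansion of $g/\|g\|_2$, replace each $B_{l,\zeta}$ by $\psi_{l,\zeta}$, and call the result $h$. Then $\|h\|_2=1$, and the change is negligible in $L^\infty$. The Cauchy–Schwarz inequality and (20) give
$$\|h\|_1\lesssim k^{(d-1)/2}\delta^{1/2},\qquad\|h\|_\infty\lesssim\sqrt{Ln}\,(\lambda/\tau)^{(d-1)/4}=k\,\delta^{-1/2}.$$

*Step 4: one basis for all parameters.* For each $k$ there are at most $k$ admissible values of $\tau$. Assign to them disjoint intervals of $\lfloor\lambda/(8k)\rfloor$ degrees in $[\frac34\lambda,\frac78\lambda]$. Complete the resulting functions $\psi_{l,\zeta}$ to an orthonormal basis of each $\mathcal H_l$, and choose any orthonormal basis in the unused degrees. For large $k$, the assigned frequencies $\sqrt{l(l+d-1)}$ lie in $[\frac34\lambda,\lambda]$.

The interval assigned to $\tau$ contains $\gtrsim\lambda\tau/k^3$ disjoint windows. Packets with different windows or different $\zeta$ have disjoint coefficient supports. Their number is therefore $\gtrsim k^{-2d-1}\lambda^{d-1}(\lambda\tau)$.

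This proves the proposition for $s=(\lambda\tau)^{(d+1)/2}$. Every $s$ in the stated range is within a factor $k^C$ of such a value. ∎

*Proof of Theorem 7.* Apply Proposition 10 with sparsity $\min\{sk^{-2C_1-1},2^{k(d+1)/2}\}$. It gives
$$R\ge k^{-C'}2^{kd}\min\{1,2^{-k}s^{2/(d+1)}\}$$
packets $h\in W_k$, each satisfying $\sigma_{k,s}(h)/\sqrt s\le k^{-1/2}$.

On input $0$, the algorithm must return $0$ with probability at least $2/3$. Suppose that $m<R/4$. Then, for some packet $h$, the run on input $0$ touches the coefficient support of $h$ with probability less than $1/4$. On input $h$, the algorithm therefore returns $0$ with probability greater than $1/3$. Its error is then $1>C_0k^{-1/2}$, a contradiction. ∎

### F. Proof of Corollary 8

*Upper bounds.* We apply Theorem 6 to each $f_k$, with $\eta=0$, and use $\sigma_{k,s}(f_k)\le2^{kd/2}\|f_k\|_1$. A union bound over the scales and Markov's inequality provide a single sampling set with all the required guarantees.

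For $\mathcal B^\alpha$, fix $n$ and sample the scales $2^k\le n^{1/d}$ fully. For $n^{1/d}<2^k\le n^{1/(d-1)}$, take $s=(n2^{-k(d-1)})^{(d+1)/2}$. This uses $\mathcal O(n\log^4n)$ samples in total. The error at an intermediate scale is at most a constant times
$$2^{k(d/2-\alpha)}\big(2^{k(d-1)}/n\big)^{(d+1)/4}.$$
This expression is geometric in $k$, and its larger endpoint value is $n^{-\gamma}$. By (1), the discarded scales contribute $\mathcal O(n^{-(\alpha-d/2)/(d-1)})$.

For $\mathcal V$, (1) gives $\|f_k\|_1\lesssim2^{-k}$ and $\|f_k\|_2\lesssim2^{-k/2}$. When $d=3$, truncation already gives the exponent $1/6$. When $d=2$, take $s=2^K$ at all scales $k\le K$. This uses $\mathcal O(K^32^{5K/3})$ samples and gives error $\mathcal O(K2^{-K/2})$.

*Lower bounds.* If $m$ is smaller than the number of packets in Proposition 10, some packet $h$ has no sampled coefficient. Since $h=h_k$, the bounds in that proposition and (1) give the following members of the two classes. Here $\lambda=2^k$, and powers of $k$ are omitted.

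| Sparsity $s$ | Number of packets | Function with vanishing samples |
|---|---|---|
| $1$ | $\lambda^{d-1}$ | $\lambda^{d/2-\alpha}h\in\mathcal B^\alpha$ |
| $\lambda^{(d+1)/2}$ | $\lambda^d$ | $\lambda^{(d-1)/4-\alpha}h\in\mathcal B^\alpha$ |
| $\lambda$, for $d=2$ | $\lambda^{5/3}$ | $\lambda^{-1/2}h\in\mathcal V$ |
| $\lambda^2$, for $d=3$ | $\lambda^3$ | $\lambda^{-1/2}h\in\mathcal V$ |

In each row, take the smallest admissible $k$ for which the number of packets exceeds $m$. The norms in the last column give the stated lower bounds. ∎
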